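# Optimal Oversampling for Phase Retrieval with Low Mixing Diversity

Claude

*Autonomous unpublished manuscript*

**Abstract**—Magnitude measurements of an $N\times I$ signal can be acquired through $K$ parallel chains, each of which mixes rows and columns separately. The number $K$ is called the diversity of the mixing network. In this paper, we ask how the diversity affects the number of magnitudes needed to determine every signal up to a global phase. In the real-valued case, we answer this for every $K$: the optimal asymptotic oversampling rate is $4$ for one chain, $9/4$ for two chains, and $2$ for three or more. Hence three chains are necessary and sufficient to match an unrestricted linear operator. In the complex-valued case, where one chain requires rate $16$, we show that eight chains attain the unrestricted optimum $4$. The real-valued results follow from an exact rank formula for sums of Kronecker products, which also yields full spark operators of bounded diversity.

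## I. Introduction

In phase retrieval, a signal passes through a linear system and only the magnitudes of the outputs are recorded. Each output costs a detector or a sample, so a basic design question is how few outputs determine the signal.

For unrestricted linear systems, the answer is known to leading order. A real signal of dimension $d$ requires $2d-1$ magnitudes [1]. For a complex signal, $4d-4$ generic magnitudes suffice [2] and $4d-O(\log d)$ are necessary [3]. An explicit system with $4d-4$ outputs is given in [4].

On the other hand, the linear system may have to be built from simple components. In their work on phase retrieval with dictionary learning, Liu, Tillmann, Yang, Eldar, and Pesavento [5] model a multi-antenna receiver as a sum of $K$ chains, each consisting of a spatial and a temporal mixer. They call $K$ the *diversity*. Their choice between two algorithms depends on it, and their experiments cover the cases $K=1$ and $K=I$, where $I$ is the number of snapshots. It is therefore natural to ask how many measurements each additional chain saves.

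For one chain, the operator is a Kronecker product. It permits phase retrieval exactly when both factors do [6], so the oversampling rate is paid twice, once in space and once in time. The generic results of [1], [2] apply when $K$ is large enough to represent every linear operator, which takes on the order of $\min\{N,I\}^2$ chains. For fixed $K\ge2$, we know of no earlier improvement on the single-chain rates.

The rank of a generic sum of Kronecker products has been studied by Gesmundo, Lysikov, and Steffan [7], who determine it in many cases and conjecture its value in the others. Their problem is tied to general representations of quivers [8], as is Reineke's work on dimension expanders [9]. However, phase retrieval depends on more than the rank of the whole operator. Already in the real case, every subset of the outputs has to be controlled together with its complement.

Our contributions are the following.

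- For real signals and mixers, the optimal asymptotic oversampling rate at diversity $K$ is $\max\{2,(1+1/K)^2\}$.
- A generic operator has full spark once $K$ is at least the sum of its spatial and temporal oversampling rates. In this range, the real threshold is exactly $2NI-1$.
- For complex signals, eight generic chains with $4NI$ outputs permit phase retrieval for all $N$ and $I$. We do not determine the optimal complex rate for $2\le K\le7$.

Section II states the problem. Section III studies the rank of subsets of outputs, and Section IV gives the measurement bounds. Section V compares the resulting networks with those in [5], and Section VI lists open questions. The longer proofs are in the appendices.

## II. Notation and Problem Formulation

### A. Notation

We write $[M]=\{1,\dots,M\}$, $\mathrm j=\sqrt{-1}$, and $\mathbb K\in\{\mathbb R,\mathbb C\}$. The complement of an index set $S$ is $S^c$, and $P_S$ is the projection onto the coordinates in $S$.

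A property is *generic* if it holds outside a proper real algebraic subset of the parameter space. Any countable family of generic properties holds simultaneously, with probability one, for independent Gaussian parameters.

We use the standard dimension theory of semialgebraic sets [10]. In particular, if $\mathcal S\subseteq\mathbb R^p\times\mathbb R^q$ is semialgebraic, then its fiber over a generic point of $\mathbb R^p$ has dimension at most $\dim\mathcal S-p$. The fiber is empty if this number is negative.

### B. Problem Formulation

As in [5], a signal $X\in\mathbb K^{N\times I}$ is observed through the entrywise magnitudes of

$$
F(X)=\sum_{k=1}^K A_kXB_k,\qquad A_k\in\mathbb K^{M_1\times N},\quad B_k\in\mathbb K^{I\times M_2}. \tag{1}
$$

Let $A=(A_k)_k$ and $B=(B_k)_k$. If $a_{k,m}^{\mathsf T}$ is the $m$th row of $A_k$ and $b_{k,n}$ is the $n$th column of $B_k$, then output $(m,n)$ equals $\sum_k a_{k,m}^{\mathsf T}Xb_{k,n}$. The spatial and temporal oversampling rates are

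$$
\alpha=M_1/N,\qquad \beta=M_2/I .
$$

Transposing (1) exchanges the roles of rows and columns.

**Definition 1.** The operator $F$ is *phase retrieving* if $|F(X)|=|F(X')|$ implies $X'=\omega X$ for some $\omega\in\mathbb K$ with $|\omega|=1$. We denote by $m_K^{\mathbb K}(N,I)$ the least value of $M_1M_2$ over all phase retrieving operators of the form (1).

For $E\subseteq[M_1]\times[M_2]$, let $F_E=P_E\circ F$. We use three known facts.

*Fact 1 (complement property [1]):* A real operator is phase retrieving if and only if, for every $E$, at least one of $F_E$ and $F_{E^c}$ is injective. In particular, the least number of outputs of an unrestricted phase retrieving operator on $\mathbb R^d$ is $2d-1$.

*Fact 2 ([2], [3]):* On $\mathbb C^d$, the corresponding least number is $4d-O(\log d)$.

*Fact 3 ([6]):* The operator $X\mapsto A_1XB_1$ is phase retrieving if and only if $A_1$ and $B_1^{\mathsf T}$ are.

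We recall the argument for Fact 3. Necessity follows from rank-one inputs. Conversely, if two output matrices have equal magnitudes, then their corresponding columns agree up to phases, and so do their corresponding rows. Two nonzero vectors in the range of a phase retrieving matrix cannot have disjoint supports. Hence any two nonzero columns are linked through a row, and all the phases coincide.

It follows that

$$
m_1^{\mathbb R}(N,I)=(2N-1)(2I-1),\qquad m_1^{\mathbb C}(N,I)=(16+o(1))NI. \tag{2}
$$

Here and below, limits refer to $\min\{N,I\}\to\infty$.

## III. Rank of Subsets of Outputs

In this section we work over $\mathbb C$. Define

$$
\kappa(E)=\min_{A,B}\ \dim\ker F_E .
$$

The minors of $F_E$ are polynomials in $(A,B)$ with integer coefficients. The minimum is therefore attained by generic complex mixers and also by generic real mixers. It is unchanged when the rows or columns of $E$ are permuted.

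### A. Expansion of Subspaces

For a subspace $U\subseteq\mathbb C^N$ and a set $S\subseteq[M_1]$, put

$$
A(U)=\sum_kA_kU,\qquad \rho_U(S)=\dim P_SA(U),\qquad e_U(S)=|S|-\rho_U(S).
$$

Thus $\rho_U(S)$ is the rank of the functionals

$$
\ell_m(u_1,\dots,u_K)=\sum_ka_{k,m}^{\mathsf T}u_k,\qquad m\in S,
$$

on $U^K$. Both $\rho_U$ and $e_U$ are nondecreasing in $S$.

**Lemma 2.** For generic $A$, every subspace $U$ of dimension $r\ge1$ and all $S_1\subseteq S_2\subseteq[M_1]$ satisfy

$$
(Kr-\rho_1)e_1+(Kr-\rho_2)(e_2-e_1)\le r(N-r), \tag{3}
$$

where $\rho_i=\rho_U(S_i)$ and $e_i=e_U(S_i)$.

*Proof:* Choose a basis among the functionals indexed by $S_1$, and extend it to a basis of those indexed by $S_2$. Then $e_1$ further functionals lie in the span of the first basis, and another $e_2-e_1$ lie in the span of the second.

For fixed $U$, the $\ell_m$ range independently over a space of dimension $Kr$ as $A$ varies. These conditions therefore have codimension at least the left side of (3). The subspace $U$ varies in a Grassmannian of dimension $r(N-r)$, and there are finitely many choices of index sets. Hence a violation of (3) confines $A$ to a set of positive codimension. ∎

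Taking $S_1=S_2=S$ gives

$$
\big(Kr-\rho_U(S)\big)\,e_U(S)\le r(N-r). \tag{4}
$$

If $\alpha+1/\alpha\le K$, it follows that

$$
\rho_U([M_1])\ge\alpha r,\qquad\text{and hence}\qquad e_U(S)\le\alpha(N-r)\ \text{ for all }S. \tag{5}
$$

Indeed, otherwise the two factors in (4) for $S=[M_1]$ would exceed $r/\alpha$ and $\alpha(N-r)$, respectively. The one-set bounds (4) and (5) are known in the language of Kronecker quivers [8], [9, Sec. 3]. The nested form (3) will be needed for two chains.

### B. Reduction to Staircases

A set $E$ is a *staircase* if it is closed under decreasing either index. Its complement is then a staircase after both index orders are reversed. The next lemma adapts the classical shifting method, a version of which is used for bipartite rigidity in [11].

**Lemma 3.** For every $E$, there is a staircase $E^*$ with

$$
|E^*|=|E|,\qquad \kappa(E^*)\ge\kappa(E),\qquad \kappa((E^*)^c)\ge\kappa(E^c).
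$$

*Proof:* Fix $m<m'$. Form $E'$ by moving each $(m',n)\in E$ to $(m,n)$ whenever $(m,n)\notin E$. Take mixers attaining $\kappa(E')$, and let $\phi_{m,n}$ be their output functionals.

Replacing $a_{k,m'}$ by $a_{k,m}+\varepsilon a_{k,m'}$ for all $k$ changes $\phi_{m',n}$ into $\phi_{m,n}+\varepsilon\phi_{m',n}$. Consider the new functionals indexed by $E$, with $\varepsilon\ne0$. Whenever both $(m,n)$ and $(m',n)$ belong to $E$, we can restore $\phi_{m',n}$ without changing the span. As $\varepsilon\to0$, the resulting family tends to the original family indexed by $E'$. Lower semicontinuity of rank gives $\kappa(E)\le\kappa(E')$.

The complement undergoes the same move with $m$ and $m'$ interchanged, so $\kappa(E^c)\le\kappa((E')^c)$ as well. Column moves are treated in the same way. Each nontrivial move decreases $\sum_{(m,n)\in E}(m+n)$, so the process ends at a staircase. ∎

Let $E_n=\{m:(m,n)\in E\}$, and define the *defect* of $U$ by

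$$
d_A(U;E)=I\dim U-\sum_{n=1}^{M_2}\rho_U(E_n).
$$

If the columns of $X$ lie in $U$, then the $n$th column of $F_E(X)$ lies in $P_{E_n}A(U)$. Consequently,

$$
\dim\ker F_E\ge d_A(U;E)\qquad\text{for every }B. \tag{6}
$$

For staircases, this obstruction accounts for the generic kernel dimension exactly.

**Theorem 4.** If $E$ is a staircase and $A$ is generic, then

$$
\kappa(E)=\max_{U\subseteq\mathbb C^N}d_A(U;E).
$$

*Proof:* Given in Appendix A. The argument adapts Schofield's treatment of homomorphisms between general quiver representations [8].

### C. Full Spark

An operator with $M_1M_2\ge NI$ has *full spark* if $F_E$ is injective whenever $|E|=NI$. Equivalently, it encodes $X$ into a maximum distance separable code.

**Theorem 5.** If $M_1M_2\ge NI$ and

$$
\frac{M_1}{N}+\frac{M_2}{I}\le K, \tag{7}
$$

then a generic real or complex operator (1) has full spark.

*Proof:* By Lemma 3, it suffices to show that $\kappa(E)=0$ for a staircase with $|E|=NI$. Suppose otherwise. For generic $A$, Theorem 4 gives a subspace $U$ of dimension $r\ge1$ with

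$$
\Sigma:=\sum_n\rho_U(E_n)<rI .
$$

Since $\beta\ge1/\alpha$, the bound (5) applies. Together with (4), it yields

$$
Kr\,e_U(E_n)\le r(N-r)+\rho_U(E_n)e_U(E_n)\le(N-r)\big(r+\alpha\rho_U(E_n)\big).
$$

Summing over the $\beta I$ columns gives

$$
KrI(N-r)<Kr(NI-\Sigma)\le(N-r)(\beta rI+\alpha\Sigma)\le(\alpha+\beta)\,rI(N-r).
$$

This contradicts (7). ∎

Condition (7) is close to necessary. Put

$$
s=\lfloor (N-1)/K\rfloor,\qquad t=\lfloor (I-1)/K\rfloor,\qquad E_0=\{(m,n): m\le s\ \text{or}\ n\le t\}. \tag{8}
$$

For any mixers, there are nonzero vectors $x$ and $z$ with $a_{k,m}^{\mathsf T}x=0$ and $z^{\mathsf T}b_{k,n}=0$ for all $k$, $m\le s$, and $n\le t$. Thus $F_{E_0}(xz^{\mathsf T})=0$, and $F_{E_0}$ is never injective. For fixed $\alpha,\beta\ge1$,

$$
\frac{|E_0|}{NI}\to\frac{\alpha+\beta}{K}-\frac1{K^2}.
$$

Full spark therefore fails in large dimensions when $\alpha+\beta>K+1/K$.

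The rank of the whole operator is obtained as a by-product.

**Corollary 6.** If $N^2+M_1^2\le KNM_1$, then a generic operator (1) has rank $\min\{NI,M_1M_2\}$.

*Proof:* For $E=[M_1]\times[M_2]$, the bound (5) gives

$$
d_A(U;E)\le r(I-\alpha M_2)\le\max\{0,NI-M_1M_2\}.
$$

Now apply Theorem 4. ∎

This confirms Conjecture 1.4 in the arXiv version of [7]. For this rectangular case, the essential tools are already present in [8], [9].

## IV. Minimal Number of Measurements

### A. Real-Valued Mixing

Theorem 5 will settle the case $K\ge3$. With two chains, full spark is unavailable in large dimensions at the rates needed for phase retrieval. Instead, we show that a set and its complement cannot both be deficient.

**Theorem 7.** If $K=2$, $M_1\ge3N/2$, and $M_2\ge3I/2$, then a generic real operator (1) is phase retrieving.

*Proof:* Given in Appendix B.

We can now state the main result.

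**Theorem 8.** For every $K\ge1$,

$$
\lim\frac{m_K^{\mathbb R}(N,I)}{NI}=\max\Big\{2,\Big(1+\frac1K\Big)^2\Big\}=
\begin{cases}4,&K=1,\\ 9/4,&K=2,\\ 2,&K\ge3.\end{cases}
$$

Moreover, under (7), a generic real operator is phase retrieving if and only if $M_1M_2\ge2NI-1$. In particular, for $K\ge3$ and all $N,I$,

$$
2NI-1\le m_K^{\mathbb R}(N,I)\le2NI .
$$

*Proof:* Let $F$ be any real phase retrieving operator of the form (1). Fact 1 gives $M_1M_2\ge2NI-1$. Since $F_{E_0}$ is not injective, Fact 1 also shows that $F_{E_0^c}$ is injective. With $s,t$ as in (8), this requires $M_1>s$, $M_2>t$, and

$$
(M_1-s)(M_2-t)\ge NI .
$$

By the Cauchy–Schwarz inequality,

$$
M_1M_2\ge\big(\sqrt{NI}+\sqrt{st}\big)^2=\big((1+1/K)^2-o(1)\big)NI .
$$

This proves the lower bounds.

The upper bounds for $K=1$ and $K=2$ are (2) and Theorem 7. If (7) holds and $M_1M_2\ge2NI-1$, then one of $E$ and $E^c$ has at least $NI$ elements, so Theorem 5 gives the complement property. For $K\ge3$, the choice $(M_1,M_2)=(N,2I)$ satisfies (7). ∎

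### B. Complex-Valued Mixing

Over $\mathbb C$, full spark does not imply phase retrieval, because each output loses a continuous phase. A bounded number of chains nevertheless suffices.

**Theorem 9.** If $K\ge8$, $M_1\ge2N$, and $M_2\ge2I$, then a generic complex operator (1) is phase retrieving. Consequently, for $K\ge8$,

$$
4NI-O(\log (NI))\le m_K^{\mathbb C}(N,I)\le4NI .
$$

*Proof:* The lower bound is Fact 2. The first statement is proved in Appendix C.

## V. Comparison and Complexity

Table I collects the optimal asymptotic rates. The entries established here are in bold.

**Table I.** Optimal asymptotic oversampling rate.

| Diversity $K$ | 1 | 2 | 3 to 7 | 8 or more | Unrestricted |
|---|---|---|---|---|---|
| Real | 4 | **9/4** | **2** | **2** | 2 |
| Complex | 16 | open | open | **4** | 4 |

The networks attaining the bold entries have $O(N^2+I^2)$ coefficients and can be applied in $O(NI(N+I))$ operations. For a dense unstructured operator of the same size, both counts are of order $N^2I^2$.

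Among the complex networks simulated in [5], Cases 1 and 3 take $4NI$ magnitudes, using one chain and $I$ chains, respectively. Both leave a separate phase undetermined in each snapshot. Case 2 couples the snapshots through one chain and takes $20NI$ magnitudes. By (2), no single chain can be phase retrieving with substantially fewer than $16NI$. Theorem 9 shows that eight Gaussian chains determine every signal up to one global phase at the measurement cost of Cases 1 and 3.

For such a network, $|F(DZ)|=|F(D'Z')|$ holds exactly when $DZ$ and $D'Z'$ agree up to a phase. A dictionary $D$ and sparse codes $Z$ are therefore identifiable from noiseless magnitudes, up to this additional phase, whenever they are identifiable from $DZ$ itself.

## VI. Conclusion

A bounded number of mixing chains is enough for phase retrieval at the optimal oversampling rate. In the real case, the least such number is three, and two chains give exactly the rate $9/4$. In the complex case, the least number lies between two and eight, and its exact value remains open.

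Our guarantees concern uniqueness from noiseless data. It would be useful to know whether bounded diversity also permits stability constants independent of the dimension, and whether the algorithms of [5] benefit from these networks.

## Appendix A: Proof of Theorem 4

For generic $A$, some $B$ attains $\kappa(E)$, so (6) gives $\kappa(E)\ge\max_Ud_A(U;E)$. For the reverse inequality, write $\kappa_N(E)$ to show the dependence on $N$. We prove by induction on $N$ that

$$
\max_Ud_A(U;E)\ge\kappa_N(E)\qquad\text{for every staircase }E\text{ and every }A. \tag{9}
$$

If $\kappa:=\kappa_N(E)=0$, take $U=0$. This covers $N=0$. Assume now that $\kappa>0$. Rank is lower semicontinuous and Grassmannians are compact, so the set of $A$ satisfying (9) is closed. It suffices to treat a dense set of $A$.

**Choice of a kernel element.** On the Zariski open set where $\dim\ker F_E=\kappa$, the kernels form a vector bundle. Let $r\ge1$ be the largest rank of a matrix in this bundle. This rank occurs in the kernel for generic $(A,B)$.

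We also require $B$ to be generic in the following sense. For every $N'<N$ and every $E'$ obtained from $E$ by deleting rows, some $A'$ paired with this $B$ attains $\kappa_{N'}(E')$. These are finitely many generic conditions.

Fix such a pair $(A,B)$ and a matrix $X\in\ker F_E$ of rank $r$. Let $U$ and $V$ be the ranges of $X$ and $X^{\mathsf T}$, and put $B^{\mathsf T}(V)=\sum_kB_k^{\mathsf T}V$.

**Deformation.** Let $T_X$ be the tangent space at $X$ to the manifold of rank-$r$ matrices. Its dimension is $r(N+I-r)$. By maximality of $r$, all elements of the bundle near $X$ have rank exactly $r$. In particular, $\ker F_E\subseteq T_X$.

For any direction $(\dot A,\dot B)$, the matrix $X$ extends to a smooth curve of kernel elements over $(A+\tau\dot A,B+\tau\dot B)$. Its derivative at $\tau=0$ lies in $T_X$. Differentiating the kernel equation gives

$$
P_E\sum_k\big(A_kX\dot B_k+\dot A_kXB_k\big)\in F_E(T_X).
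$$

The sums on the left fill the space $\mathcal T$ of matrices $Y_1+Y_2$, where $Y_1$ has columns in $A(U)$ and $Y_2$ has rows in $B^{\mathsf T}(V)$. Therefore

$$
\dim P_E\mathcal T\le r(N+I-r)-\kappa. \tag{10}
$$

**Pivots.** Let $R=\{m:\rho_U([m])>\rho_U([m-1])\}$. Then $P_R$ is an isomorphism on $A(U)$, and $\rho_U([m])=|R\cap[m]|$. Define $C\subseteq[M_2]$ in the same way from $B^{\mathsf T}(V)$.

The entries of an element of $\mathcal T$ can be prescribed freely on $(R\times[M_2])\cup(R^c\times C)$. To do so, first choose $Y_1$ to match the rows in $R$, and then choose $Y_2$ supported on the remaining rows.

Each $E_n$ is an initial segment, so

$$
|E\cap(R\times[M_2])|=\sum_n\rho_U(E_n)=rI-d_A(U;E).
$$

With $q=|E\cap(R^c\times C)|$, inequality (10) now gives

$$
\kappa\le d_A(U;E)+r(N-r)-q. \tag{11}
$$

**Induction.** Let $E'$ be the staircase obtained by deleting the rows in $R$. The $(N-r)\times I$ signals with rows in $V$ form a space of dimension $r(N-r)$. For our $B$ and any $A'$, their outputs have rows in $B^{\mathsf T}(V)$. The rows of $E'$ are initial segments, so these outputs, restricted to $E'$, lie in a space of dimension $q$. By the choice of $B$,

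$$
\kappa_{N-r}(E')\ge r(N-r)-q .
$$

Since $\mathbb C^{M_1}=A(U)\oplus\mathbb C^{R^c}$, the matrices $A_k$ induce maps $A_k':\mathbb C^N/U\to\mathbb C^{R^c}$. The induction hypothesis applies to this particular $A'$. It gives a subspace $U'=\widetilde U/U$ with $d_{A'}(U';E')\ge r(N-r)-q$.

Finally, $A(\widetilde U)=A(U)+A'(U')$. Projecting onto each $E_n$ and using (11), we obtain

$$
d_A(\widetilde U;E)\ge d_A(U;E)+d_{A'}(U';E')\ge\kappa .
$$

This proves (9). ∎

## Appendix B: Proof of Theorem 7

Let $K=2$. Call $(N,I,M_1,M_2,E)$ a *counterexample* if $M_1\ge3N/2$, $M_2\ge3I/2$, the set $E$ is a staircase, and both $\kappa(E)$ and $\kappa(E^c)$ are positive. By Fact 1 and Lemma 3, it suffices to exclude counterexamples in all dimensions.

**Reduction to a rectangle.** Suppose that a counterexample exists. Choose $A$ so that Theorem 4 holds for every staircase with $M_1$ rows and for its complement, for all values of $I$ and $M_2$. These are countably many generic conditions.

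There are nonzero subspaces $U$ and $U'$ of positive defect for $E$ and $E^c$, respectively. Since $I/M_2\le2/3$, the mean of the points

$$
w_n=\left(\frac{\rho_U(E_n)}{\dim U},\ \frac{\rho_{U'}(E_n^c)}{\dim U'}\right)\in\mathbb R^2
$$

lies in the open quadrant $Q=(-\infty,2/3)^2$. Move from the mean in direction $(-1,-1)$ to the boundary of the convex hull of the $w_n$. The point reached lies in $Q$ and on a segment between two of the $w_n$. Hence a rational convex combination of two of them lies in $Q$.

Build a new staircase from copies of the corresponding two columns, in these rational proportions. Choose its number of columns $M_2'$ divisible by three, and set $I'=2M_2'/3$. Both defects remain positive. We obtain a counterexample with at most two distinct columns.

Now apply the transposed procedure to the rows. Deleting and copying rows preserves equality of columns. The result, in the original notation, is a counterexample with

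$$
M_1=3N/2,\qquad M_2=3I/2,
$$

and with at most two distinct rows and two distinct columns. Thus $E$ is a staircase made of blocks of a $2\times2$ block partition, and one of $E$ and $E^c$ is a rectangle.

Let the rectangle have size $aN\times bI$, with $a=b=0$ if it is empty. After a transposition, we may assume $0\le a\le b\le3/2$. From now on, $A$ is generic for these dimensions.

**The rectangle.** We claim that

$$
\tfrac32-a\ge\tfrac b2 . \tag{12}
$$

This is immediate if $b\le1$. If $b>1$, Theorem 4 gives a subspace of dimension $r\ge1$ whose rank $\rho$ on the rows of the rectangle satisfies $\rho<r/b$. By (4),

$$
aN\le\rho+\frac{r(N-r)}{2r-\rho}\le\frac rb+\frac{b(N-r)}{2b-1}\le\frac{bN}{2b-1}\le\frac{(3-b)N}{2}.
$$

The last two inequalities use $(b-1)^2\ge0$ and $(b-1)(3-2b)\ge0$. This proves (12).

**Its complement.** The complement of the rectangle has $bI$ columns equal to a set $S_1$ of size $(3/2-a)N\ge bN/2$. Its other $(3/2-b)I$ columns equal $S_2=[M_1]$.

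Take a subspace $U$ of dimension $r\ge1$ with positive defect for this complement. Put $u_i=1-\rho_U(S_i)/(2r)$, so that $1\ge u_1\ge u_2\ge0$. Positivity of the defect is equivalent to

$$
b(u_1-u_2)+\tfrac32u_2>1. \tag{13}
$$

Since $b\le3/2$, this implies $u_1>2/3$.

Dividing (3) by $2r$ gives $(u_1-u_2)e_1+u_2e_2\le(N-r)/2$, where

$$
e_1\ge \tfrac b2N-2r(1-u_1),\qquad e_2=\tfrac32N-2r(1-u_2).
$$

After substitution and rearrangement,

$$
N\Big[\tfrac b2(u_1-u_2)+\tfrac32u_2-\tfrac12\Big]\le r\Big[2u_2(1-u_1)-2\big(u_1-u_2-\tfrac12\big)^2\Big].
$$

By (13), the left side is strictly greater than $\frac34Nu_2$. Since $u_1>2/3$, the right side is at most $\frac23ru_2$. This is impossible, because $r\le N$ and $u_2\ge0$. ∎

## Appendix C: Proof of Theorem 9

It suffices to take $M_1=2N$ and $M_2=2I$. By transposition, assume $N\le I$. We prove the statement for generic $A$ and then generic $B$. This is enough, since the set of failing pairs $(A,B)$ is semialgebraic and then has measure zero. Dimensions of semialgebraic sets are real in this appendix, whereas matrix ranks and the functions $\rho_U$ are complex.

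Put $h_m(X)=(X^{\mathsf T}a_{k,m})_k\in\mathbb C^{KI}$ and $b_n=(b_{k,n})_k\in\mathbb C^{KI}$. Output $(m,n)$ is then $h_m(X)^{\mathsf T}b_n$.

Suppose that $|F(X)|=|F(X')|$, where $X$ and $X'$ do not agree up to a phase. The matrices $X_1=X+X'$ and $X_2=\mathrm j(X-X')$ are linearly independent over $\mathbb R$, and every $b_n$ belongs to

$$
\mathcal Z(X_1,X_2)=\Big\{b:\ \operatorname{Im}\Big(\overline{h_m(X_1)^{\mathsf T}b}\ \,h_m(X_2)^{\mathsf T}b\Big)=0\ \text{ for all }m\Big\}. \tag{14}
$$

This set is unchanged by a real change of basis of the pair. We exclude all such pairs by dimension counting, in the spirit of [1], [2], using the following rule.

*Counting rule:* Suppose that nonzero pairs range over a semialgebraic cone of dimension $\Delta$. Suppose also that each pair confines $b_n$ to a set of codimension at least $g_n$, through semialgebraic conditions invariant under scaling of the pair. For generic $B$, a solution can exist only if $\sum_ng_n<\Delta$. Indeed, the generic fiber has dimension at most $\Delta-\sum_ng_n$, and a nonempty fiber contains a ray.

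Let $W\subseteq\mathbb C^{2N}$ be the range of the stacked matrix $[X_1;X_2]$, and let $v$ be its rank. Then $1\le v\le\min\{2N,I\}$. Write $X_\theta=\cos\theta\,X_1+\sin\theta\,X_2$.

### Case 1: Every $X_\theta$ has rank at least $v/2$

Let $c$ be the least real rank of the family

$$
\{\omega_mh_m(X_{\theta_m})\}_{m\in[2N]}, \tag{15}
$$

over all angles $\theta_m$ and all unimodular $\omega_m\in\mathbb C$. Write $[X_1;X_2]=GH$, where the columns of $G$ are a basis of $W$ and $H$ has full row rank. This factorization shows that $c$ and the hypothesis of Case 1 depend only on $A$ and $W$.

**The set (14) has codimension at least $c$.** Let $f_{i,m}=h_m(X_i)^{\mathsf T}b$. Stratify (14) into smooth manifolds on which the set $\{m:f_{1,m}=f_{2,m}=0\}$ is constant.

At a point of a stratum, each index $m$ outside this set satisfies $(f_{1,m},f_{2,m})=\zeta_m(\sin\theta_m,-\cos\theta_m)$ for some $\zeta_m\ne0$ and some angle $\theta_m$. Differentiating (14) shows that every tangent vector $\dot b$ satisfies

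$$
\operatorname{Im}\big(\overline{\zeta_m}\,h_m(X_{\theta_m})^{\mathsf T}\dot b\big)=0 .
$$

For the remaining indices, this equation holds with any $\theta_m$ and $\zeta_m$. These equations have real rank at least $c$, as claimed.

**Dimension of the family of pairs.** Fix $v$ and $c$, and put $e=2N-c$. Suppose that the set of subspaces $W$ falling under Case 1 with these values is nonempty, and let $\delta\ge0$ be its dimension. The corresponding pairs form a set of dimension $\delta+2vI$. By the counting rule, it suffices to prove

$$
\delta\le2I(c-v). \tag{16}
$$

We always have $\delta\le2v(2N-v)$. This implies (16) if $e=0$, because $v\le I$. It also implies (16) if $c\ge3v-v^2/N$, because $N\le I$. We may therefore assume

$$
e\ge1,\qquad c<3v-v^2/N. \tag{17}
$$

Fix $W$ and the $4N$ real parameters $(\theta_m,\omega_m)_m$. Each vector in (15) is a linear function of its own row $(a_{k,m})_k$, of real rank $2K\operatorname{rank}X_{\theta_m}\ge8v$. Requiring $e$ of these vectors to lie in the real span of the other $c$ has codimension at least $e(8v-c)$ in $A$. Thus, for generic $A$,

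$$
\delta\le2v(2N-v)+4N-e(8v-c)=2v(c-v)-\big[e(6v-c-2)-2c\big]. \tag{18}
$$

The bracket is nonnegative:

- If $e\ge2$, then (17) gives $c\le3v-1$, so $6v-c-2\ge c$.
- If $e=1$, then (17) reads $(N-v)(2N-v)<N$, which forces $v\ge N$. Hence $6v-c-2\ge4N-1>2c$.

It follows that $0\le\delta\le2v(c-v)$. Since $v\le I$, this proves (16).

### Case 2: Some $X_\theta$ has rank less than $v/2$

After a real change of basis, assume that this matrix is $X_1$. Let

$$
U_1=\operatorname{range}X_1,\qquad U_2=X_2(\ker X_1),\qquad r_i=\dim_{\mathbb C}U_i .
$$

Then $v=r_1+r_2$ and $1\le r_1<r_2\le N$. The space $W$ is determined by $U_1$, $U_2$, and a linear map $U_1\to\mathbb C^N/U_2$. The pairs with given $r_1,r_2$ therefore form a set of dimension at most $2IT$, where

$$
T=v+\frac{r_1(N-r_1)+v(N-r_2)}{I}.
$$

**Conditions on one column.** Let $S_n=\{m:h_m(X_1)^{\mathsf T}b_n=0\}$. The part of (14) with this zero set has codimension at least

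$$
g_n=2\rho_{U_1}(S_n)+\rho_{U_2}(S_n^c).
$$

Indeed, the zeros impose $\rho_{U_1}(S_n)$ complex linear conditions on $(X_1b_{k,n})_k\in U_1^K$. Once this vector is fixed, $b_n$ varies in a coset of $(\ker X_1)^K$. On the coset, the equations in (14) for $m\notin S_n$ are real affine. Their linear parts are imaginary parts of nonzero multiples of the functionals $\ell_m$ on $U_2^K$. Functionals that are independent over $\mathbb C$ have imaginary parts that are independent over $\mathbb R$, which gives the second term.

There are finitely many choices of the sets $S_n$ and of the ranks involved. Apply the counting rule to the pair, and also to $X_1$ alone with only its zero conditions. For generic $B$, we obtain

$$
\frac1{2I}\sum_ng_n<T,\qquad \sum_n\rho_{U_1}(S_n)<r_1(N+I-r_1)\le2r_1I. \tag{19}
$$

We show that these inequalities are incompatible.

**Upper bounds for $T$.** Using $I\ge v>2r_1$ and $I\ge N$, we have

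$$
T\le2N-\frac{N-r_1}{2},\qquad T\le N+2r_1, \tag{20}
$$

and

$$
T\le3r_1+2r_2-\frac{r_1^2+r_1r_2+r_2^2}{N}\le5r_2-\frac{3r_2^2}{N}. \tag{21}
$$

The last step holds because the middle expression is nondecreasing in $r_1$ for $r_1\le r_2\le N$.

**Lower bounds for $g_n$.** Since $K\ge8$, inequality (4) shows that, for $0<\tau<8$,

$$
\rho_{U_i}(S)\le\tau r_i\quad\Longrightarrow\quad\rho_{U_i}(S)\ge|S|-\frac{N-r_i}{8-\tau}.
$$

Call column $n$ *light* if $\rho_{U_1}(S_n)\le4r_1$. A light column then satisfies

$$
g_n\ge\min\Big\{\tau r_2,\ 2N-\frac{N-r_1}{4}-\frac{N-r_2}{8-\tau}\Big\}.
$$

The choices $\tau=4$ and $\tau=5$ give $g_n\ge L:=\max\{L_1,L_2\}$, where

$$
L_1=\min\Big\{4r_2,\ 2N-\frac{N-r_1}{2}\Big\},\qquad L_2=\min\Big\{5r_2,\ \frac{17N}{12}\Big\}.
$$

If $r_2\ge N/3$, then (21) gives $T\le4r_2$, so $T\le L_1$ by (20). If $r_2<N/3$, then (21) gives $T\le\min\{5r_2,4N/3\}\le L_2$. In both cases, $L\ge T$.

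By the second inequality in (19), at most $I/2$ of the $2I$ columns are not light. Each of these has $g_n\ge8r_1$. Hence

$$
\frac1{2I}\sum_ng_n\ge\min\Big\{L,\ \tfrac34L+2r_1\Big\}.
$$

Finally,

$$
\tfrac34L+2r_1\ge\min\Big\{\tfrac{15}4r_2+2r_1,\ \tfrac{17}{16}N+2r_1\Big\}\ge\min\{3r_1+2r_2,\ N+2r_1\}\ge T
$$

by (20) and (21). Thus the mean of the $g_n$ is at least $T$, contradicting (19). Both cases are excluded, and $F$ is phase retrieving. ∎
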